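\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\EP{{\mathbb{E}}}
\def\B{{\mathbb{B}}}
\def\one{{\mathbf{1}}}
\def\C{{\mathcal{C}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\PP{{\mathcal{P}}}
\def\QQ{{\mathcal{Q}}}
\def\VV{{\mathcal{V}}}
\def\St{{\mathcal{S}}}
\def\Loss{{\mathbf{L}}}
\def\Relu{{\rm Relu}}
\def\acc{{\rm acc}}
\def\Gap{{\rm Gap}}
\def\ad{{\rm ad}}
\def\CW{{\rm cw}}

\begin{document}

\title{Sharp Bounds on the Adversary's Cost of Moving First\\ in the Stackelberg Game for Adversarial Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A no-box attack is fixed before the DNN under attack is known.
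For DNNs with a given structure and a finite data set, Gao, Liu, and Yu obtained the best deterministic no-box attack from a Stackelberg game led by the Adversary, and showed that its payoff is at most that of a mixed Nash equilibrium.
In this paper, we determine how far this inequality can be reversed.
For $N$ samples in dimension $n\ge2$, the largest possible difference between the two equilibrium accuracies is $\Theta(N^{-1/2-1/(2n)})$ as $N\to\infty$.
This holds for every width, every depth, every number $m\ge2$ of labels, and every fixed attack radius in $(0,1/2)$.
Furthermore, there is an earlier regime with a different exponent.
For large width $W$ and depth $D$ with $n,D\le W$, the largest difference is $\Theta(WD\sqrt{(\log W)/N})$ when $N$ is between $CW^2D^2\log W$ and $W^{cD}$.
Both lower bounds use only two labels, a case in which the difference is zero for unrestricted classifiers.
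\end{abstract}

\section{Introduction}

Small perturbations of an input can change the label given by a DNN~\cite{szegedy}.
The usual defence, adversarial training~\cite{madry}, assumes that the perturbation is chosen after the DNN.
In the {\em no-box model}~\cite{bose} the order is reversed: the adversarial samples are prepared in advance, and they have to work against a whole class of DNNs.
An attacker in this model may use one perturbation for each sample, or may draw the perturbation from a distribution.

Gao, Liu, and Yu~\cite[Section 6]{GLY} treated these situations as three zero-sum games between a Classifier and an Adversary, played on $N$ samples with DNNs of a given structure.
The Classifier leads in game $\G_1$, the Adversary leads in game $\G_2$, and the two play mixed strategies simultaneously in game $\G_3$.
Their Proposition 6.2 orders the equilibrium losses of the games. In terms of the equilibrium accuracies $a_1,a_2,a_3$, the order is
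\begin{equation}
\label{eq-order}
a_1\le a_3\le a_2 .
\end{equation}
They propose the equilibrium of $\G_2$ as the optimal no-box attack.
The difference $a_2-a_3$ is what this attack concedes to the Classifier, compared with the best randomized attack.
That the difference may be positive is illustrated in~\cite{GLY} by a $2\times2$ matrix game, but its size for DNNs is not estimated. Two questions remain.

{\bf Question $\mathbf{Q}_1$:} For a given structure, what is the smallest error, as a function of $N$, with which the inequality $a_3\le a_2$ can be reversed?

{\bf Question $\mathbf{Q}_2$:} How does this error depend on the width and the depth?

\subsection{Main contributions}

Let $\Gap(N)$ be the supremum of $a_2-a_3$ over all data sets of $N$ samples in $[0,1]^n$, where $n\ge2$.
We answer question $\mathbf{Q}_1$ up to constant factors. For every fixed width, depth, number $m\ge 2$ of labels, and attack radius $\varepsilon\in(0,1/2)$,
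\begin{equation}
\label{eq-main1}
\Gap(N)=\Theta\big(N^{-\frac12-\frac1{2n}}\big)\qquad(N\to\infty)
\end{equation}
(Theorem \ref{th-main1}). The exponent depends only on the dimension of the input. No radius is left out, since $\Gap(N)=0$ for $\varepsilon\ge1/2$.

For question $\mathbf{Q}_2$, let the width $W$ and the depth $D$ be large enough, with $n,D\le W$. We prove that
\begin{equation}
\label{eq-main2}
\Gap(N)=\Theta\Big(WD\sqrt{\tfrac{\log W}{N}}\Big)\quad\hbox{for}\quad CW^2D^2\log W\le N\le W^{cD},
\end{equation}
where all constants depend only on $m$ (Theorem \ref{th-main2}).
In particular, the best deterministic attack can concede a constant fraction of the samples when $N$ is a large constant times $W^2D^2\log W$.
The upper bound in \eqref{eq-main2} is the standard one obtained by drawing a single attack from the mixed strategy.
Thus the guarantee of random drawing is optimal over a range of $N$ that is exponential in the depth, and by \eqref{eq-main1} it is eventually beaten by a power of $N$.

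The main new ingredient is a family of data sets with two labels, which gives both lower bounds.
The data consist of small blocks. A mixed attack can spread the excess of each label in a block over $k$ sites, while a pure attack can move only whole samples.
Since the radius is fixed, the Adversary can also carry samples from one block to another. We control this with a monotone potential function.

\subsection{Related work}

Pinot et al.~\cite{pinot} and Meunier et al.~\cite{meunier} showed that pure Nash equilibria may fail to exist in adversarial classification.
Apart from~\cite{GLY}, the closest work is~\cite{meunier}, which proves the minmax theorem for mixed strategies and gives a three-point example where the attacker must randomize.
For unrestricted classifiers, the game is described by optimal transport or by packing problems on a conflict hypergraph~\cite{FMS,bhagoji,pydi,dai}.
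The Classifier's gain $a_3-a_1$ from randomization is studied in~\cite{gnecco}, and its largest value for unrestricted classifiers is $1/2-1/m$~\cite{zhang}.
We are not aware of an earlier sharp rate for the Adversary's gain $a_2-a_3$ against a fixed class of DNNs.

Sampling from a mixed strategy is a classical way to simplify it~\cite{LY}, and discrepancy theory is known to improve on sampling in related problems~\cite{MWW,RR}.
Duality gaps of separable problems are also bounded by the Shapley--Folkman theorem~\cite{AE}, but that bound grows with the number of coupling constraints, and here there is one constraint for each DNN.

The exponent in \eqref{eq-main1} is that of the discrepancy of halfspaces, for which the lower bound is due to Alexander~\cite{alexander} and the upper bound to Matou\v{s}ek~\cite{mat95}.
Our rounding argument adapts the chaining proof of~\cite{mat95} and the halving method of~\cite{MWW}.
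Alexander's bound does not by itself give a gap: the Adversary chooses the points, may put opposite labels at the same point, and has to be compared with a second optimum of the same order of magnitude.
We combine our construction with the Fourier method of Beck~\cite{BC}.
For \eqref{eq-main2}, the Classifier stores one bit for each block of inputs and uses $4$-wise independent signs inside the blocks.
This idea comes from Trevisan's proof~\cite{trevisan} that small circuits correlate with every Boolean function, a result of Andreev, Clementi, and Rolim~\cite{ACR}.

\vskip 10pt
Section \ref{sec-pre} defines the games and lists the known results that we use.
Section \ref{sec-round} contains the upper bounds.
Sections \ref{sec-low} and \ref{sec-wd} prove \eqref{eq-main1} and \eqref{eq-main2}.
Section \ref{sec-cont} treats continuous loss functions, and section \ref{sec-conc} lists open problems.

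\section{Preliminaries}
\label{sec-pre}

\subsection{Three games on a finite data set}

Fix $n\ge2$, $m\ge2$, and $W,D\ge1$.
Let $\C_\Theta:\R^n\to\R^m$ be a fully connected DNN with $D-1$ hidden Relu layers of width $W$, an affine output layer, and parameters $\Theta\in\St_c=[-E,E]^K$, where $E>0$.
The {\em decision region} of a label $y\in[m]$ is
$$P_{\Theta,y}=\{x\in\R^n: \C_{\Theta,y}(x)>\C_{\Theta,l}(x)\hbox{ for all }l\ne y\}.$$
Let $T=((x_i,y_i))_{i=1}^N$ be a data set in $[0,1]^n\times[m]$, with repetitions allowed, and let $\B(x,\varepsilon)$ be the closed ball in the $\infty$ norm.
A {\em pure attack} is an element $A=(\overline{x}_i)_{i=1}^N$ of $\St_a=\prod_i\B(x_i,\varepsilon)$, and
$$\acc(\Theta,A)=\tfrac1N\,\#\{i:\overline{x}_i\in P_{\Theta,y_i}\}.$$
This is the negative of the empirical payoff for the loss $\Loss_A$ of~\cite[Section 4]{GLY}.
We use this loss directly, and do not rely on the reduction to the Carlini-Wagner loss in that section.

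The payoff is a sum over the samples, so a {\em mixed attack} matters only through its marginals $\mu=(\mu_i)_{i=1}^N$, where $\mu_i$ is a probability measure on $\B(x_i,\varepsilon)$.
The equilibrium accuracies are
$$
a_1=\max_\Theta\min_A\acc(\Theta,A),\quad
a_2=\min_A\max_\Theta\acc(\Theta,A),\quad
a_3=\inf_\mu\sup_\Theta\frac1N\sum_{i=1}^N\mu_i(P_{\Theta,y_i}).
$$
They satisfy \eqref{eq-order}, and $a_3$ is the value of $\G_3$ by~\cite[Theorem 1]{meunier}.
Put $\Gap(N)=\sup_T(a_2-a_3)$.
If $\varepsilon\ge1/2$, all samples can be moved to the center of the cube. Then $a_1=a_2$ is the frequency of the most common label, and $\Gap(N)=0$.
From now on, $0<\varepsilon<1/2$.

Multiplying the weights of every layer by $\lambda>0$ and the biases of the $l$-th layer by $\lambda^l$ does not change the decision regions.
So we may ignore the bound $E$ when constructing DNNs.
Applying Relu to the output layer would not change $a_1,a_2,a_3$ either. It can only shrink the regions, and it has no effect on $[-\varepsilon,1+\varepsilon]^n$ once a large constant is added to all logits.

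\subsection{Decision regions of the DNN}

Halfspaces may be open or closed, and we count the empty set and the whole space among them.
Let $\PP_\kappa$ be the family of Boolean combinations of at most $\kappa$ halfspaces in $\R^n$. It has finite VC dimension.
We write $\one_P$ for an indicator function and $\one=(1,\ldots,1)$.
The letters $c,C$ denote positive constants which may change from line to line.

\begin{lemma}
\label{lm-region}
(1) Every $P_{\Theta,y}$ belongs to $\PP_\kappa$ for $\kappa=2^{WD}(WD+m)$.

(2) If $n,D\le W$, the family $\{P_{\Theta,y}\}_\Theta$ has VC dimension at most $CW^2D^2\log W$, where $C$ depends only on $m$.
\end{lemma}
\begin{proof}
There are at most $2^{WD}$ activation patterns. Each is defined by at most $WD$ affine inequalities, and makes the logits affine. This gives (1).
A Relu network with one output, $K$ parameters, and $D$ layers has VC dimension $O(KD\log K)$~\cite{BHLM}.
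The region $P_{\Theta,y}$ is the intersection of $m-1$ sets defined by such networks with $K=O(W^2D)$, which gives (2).
\end{proof}

\subsection{Results from sampling, discrepancy, and approximation}

\begin{lemma}[{see \cite[Section 8.3]{vershynin}}]
\label{lm-vc}
Let $\PP$ have VC dimension at most $V\ge1$. For any points $z_1,\ldots,z_N$ and independent uniform signs $\sigma_i$, we have
$\EP\sup_{P\in\PP}|\sum_i\sigma_i\one_P(z_i)|\le C\sqrt{VN}$, with $C$ absolute.
By symmetrization,
$\EP\sup_{P\in\PP}|\sum_i(\one_P(z_i)-\mu_i(P))|\le 2C\sqrt{VN}$ for independent $z_i\sim\mu_i$.
\end{lemma}

Given points $z_1,\ldots,z_N$, a set {\em splits} $I\subset[N]$ if it contains some but not all of the $z_i$, $i\in I$.

\begin{lemma}[\cite{haussler,mat92}]
\label{lm-geo}
For $d\ge1$ there is a constant $C_d$ such that, for any $z_1,\ldots,z_N\in\R^d$:

(1) For $0<t\le1$, there are at most $C_dt^{-d}$ halfspaces such that every halfspace differs from one of them on at most $tN$ indices.

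(2) For an integer $r\ge2$, there is a partition of $[N]$ into at most $r$ classes such that the classes split by any one halfspace have total size at most $C_dr^{-1/d}N$.
\end{lemma}
Part (1) is Haussler's packing lemma; see~\cite[Lemma 5.14]{matbook}.
The partition theorem of~\cite{mat92} gives, for $2\le s<N$, classes with sizes in $[s,2s)$, of which a halfspace splits $O((N/s)^{1-1/d})$.
Part (2) follows with $s=\lceil N/r\rceil$; use singletons if $N\le r$, and consecutive blocks if $d=1$.
Repeated or degenerate points are allowed, since a subset cut out by a halfspace is still cut out by one after a small perturbation of the points.

\begin{lemma}[{\cite[Theorem 4]{LM}}]
\label{lm-LM}
Let finitely many vectors $v\in\R^N$ have thresholds $\lambda_v\ge0$ with $\sum_v e^{-\lambda_v^2/16}\le N/16$.
For each $u\in[-1,1]^N$ there is a $u'\in[-1,1]^N$ with at least $N/2$ coordinates equal to $\pm1$, such that $|\langle u'-u,v\rangle|\le\lambda_v\|v\|_2$ for all $v$.
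\end{lemma}
The statement in~\cite{LM} has coordinates within an arbitrary $\delta>0$ of $\pm1$; the form above follows by compactness.

\begin{lemma}[{\cite[Theorem 1.1]{SYZ}}]
\label{lm-SYZ}
Let $w,L$ be positive integers and let $f:[0,1]\to\R$ have Lipschitz constant $\lambda$.
Some Relu network of width $81(w+2)$ with $11L+20$ hidden layers approximates $f$ uniformly within $131\lambda/(w^2L^2\log_3(w+2))$.
\end{lemma}

\section{Rounding a mixed attack to a pure attack}
\label{sec-round}

In this section, we choose one point from each $\mu_i$ so that all decision regions receive nearly the expected number of points.
Constants depend only on $n$ and $\kappa$ unless stated otherwise. Throughout the paper,
$$\alpha=\frac12-\frac1{2n}.$$

\subsection{Decomposing the decision regions}

Let $\QQ$ be the family of intersections of $\kappa'=2\kappa^2$ halfspaces in $\R^{n-1}$.

\begin{lemma}
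\label{lm-cyl}
For $P\in\PP_\kappa$, the function $\one_P$ is a sum of at most $C$ terms $\pm\one_{Q\times\R}\one_H$, where $Q\in\QQ$ and $H$ is a halfspace in $\R^n$.
\end{lemma}
\begin{proof}
Write $x=(x',x_n)$. Each hyperplane used to define $P$ has the form $h(x')=0$ or $x_n=\ell(x')$.
The signs, in $\{-,0,+\}$, of the functions $h$ and of the differences of the functions $\ell$ partition $\R^{n-1}$ into at most $3^{\kappa^2}$ sets $Q\in\QQ$.
Over one such $Q$, the distinct graphs have a fixed order $\ell_1<\cdots<\ell_s$, and $\one_P$ is constant on each graph and on each of the $s+1$ layers which they bound.
Hence, on $Q\times\R$, it equals its value on the lowest layer plus a combination of the $\one_{\{x_n\ge\ell_t\}}$ and $\one_{\{x_n>\ell_t\}}$ with coefficients in $\{0,\pm1\}$.
\end{proof}

In the next two lemmas, we fix $z_1,\ldots,z_N\in\R^n$ and identify a function with its vector of values in $\R^N$. Products of vectors are coordinatewise.

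\begin{lemma}
\label{lm-scale}
There are sets $\F_j\subset\{0,\pm1\}^N$ and subspaces $U_j\subset\R^N$, for $j=0,\ldots,j_0$, such that

(1) $|\F_j|\le e^{C(j+1)}$, and each $\one_{Q\times\R}$ with $Q\in\QQ$ equals $\sum_jf_j$ for some $f_j\in\F_j$;

(2) $\dim U_j\le2^{-j}N/128$;

(3) for $f\in\F_j$ and any halfspace $H$, the Euclidean distance from $f\one_H$ to $U_j$ is at most $C2^{-j/2}N^\alpha$.
\end{lemma}
\begin{proof}
Fix $r\ge2$ so large that $C_{n-1}r^{-1/(n-1)}\le\theta$, where $\theta=r^{-1/n}/4$.
Project the points to $\R^{n-1}$. Let $\Pi_0=\{[N]\}$, and obtain $\Pi_j$ by applying Lemma \ref{lm-geo}(2) in $\R^{n-1}$ to each class of $\Pi_{j-1}$.
Then $\Pi_j$ has at most $r^j$ classes.
A class can be split only if its parent is split, so a halfspace of $\R^{n-1}$ splits classes of $\Pi_j$ of total size at most $\theta^jN$.
A member of $\QQ$ therefore splits classes of total size at most $\kappa'\theta^jN$.

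Given $Q\in\QQ$, replace its $\kappa'$ halfspaces by their approximations from Lemma \ref{lm-geo}(1) with $t=\theta^j$.
Let $Q_j\subset[N]$ be the union of the classes of $\Pi_j$ that lie in the resulting set.
There are at most $e^{C(j+1)}$ possibilities for $Q_j$, and $Q_j$ differs from $Q$ on at most $2\kappa'\theta^jN$ indices.
Choose $j_0$ with $2\kappa'\theta^{j_0}N<1$.
Put $f_j=\one_{Q_j}-\one_{Q_{j-1}}$, where $Q_{-1}=\emptyset$, and let $\F_j$ consist of all vectors $f_j$ obtained in this way.
Then (1) holds. Moreover, each $f\in\F_j$ is constant on the classes of $\Pi_j$ and has at most $C\theta^jN$ nonzero entries.

Let $d_j=(2r)^{-j}N/128$. For each class $I\in\Pi_j$ there is a subspace of $\R^I$, of dimension at most $d_j$, whose squared distance from every $\one_H|_I$ is at most $(C_n/d_j)^{1/n}|I|$.
Indeed, if $d_j\ge C_n$, take the span of the indicators given by Lemma \ref{lm-geo}(1) in $\R^n$ with $t=(C_n/d_j)^{1/n}$. Otherwise take the zero subspace.
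The direct sum $U_j$ of these subspaces satisfies (2).
Summing over the classes on which $f\ne0$, the squared distance in (3) is at most
$$Cd_j^{-1/n}\theta^jN\le C\big((2r)^{1/n}\theta\big)^jN^{1-1/n}\le C2^{-j}N^{2\alpha}.$$
This proves (3).
\end{proof}

\subsection{Choosing one point for each sample}

\begin{lemma}
\label{lm-list}
There is a finite list of vectors $v\in\R^N$ and thresholds $\lambda_v\ge0$, with $\sum_ve^{-\lambda_v^2/16}\le N/32$, that has the following property.
If $|\langle u,v\rangle|\le\lambda_v\|v\|_2$ for all $v$ in the list, then $|\langle u,\one_P\rangle|\le CN^\alpha$ for all $P\in\PP_\kappa$.
\end{lemma}
\begin{proof}
First include a basis of each $U_j$ with threshold $0$. These vectors contribute at most $N/64$ to the sum.

Let $\VV_j$ be the set of orthogonal projections onto $U_j^\perp$ of the vectors $f\one_H$ with $f\in\F_j$.
Its elements have norm at most $\rho_j=C_02^{-j/2}N^\alpha$ for a constant $C_0\ge1$.
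Put $\VV_{j,0}=\{0\}$. For $l\ge1$, apply Lemma \ref{lm-geo}(1) in $\R^n$ with $t=2^{-j}4^{-l}N^{-1/n}$.
Multiplication by $f$ and projection are contractions, and $tN\le(2^{-l}\rho_j)^2$.
So we obtain a $2^{-l}\rho_j$-net $\VV_{j,l}\subset\VV_j$ of size at most $|\F_j|C_nt^{-n}\le Ne^{C(j+l)}$.
Stop when $tN<1$, at which point $\VV_{j,l}=\VV_j$.

For each element of $\VV_{j,l}$ with $l\ge1$, include its difference from a nearest element of $\VV_{j,l-1}$, with threshold $\lambda(j+l)$.
This difference has norm at most $2^{1-l}\rho_j$. If the constant $\lambda$ is large, the differences contribute at most
$$N\sum_{j\ge0,\,l\ge1}e^{C(j+l)-\lambda^2(j+l)^2/16}\le N/64.$$
If $u$ satisfies all the constraints, then $u\perp U_j$. Telescoping along the nets gives
$$|\langle u,f\one_H\rangle|\le\sum_{l\ge1}\lambda(j+l)2^{1-l}\rho_j\le C(j+1)2^{-j/2}N^\alpha\qquad(f\in\F_j).$$
Now sum over $j$ and use Lemmas \ref{lm-scale}(1) and \ref{lm-cyl}.
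\end{proof}

\begin{lemma}
\label{lm-pair}
For any $N$ pairs $(p_i,p_i')$ of points in $\R^n$, there are signs $\sigma_i$ such that
$$\Big|\sum_{i=1}^N\sigma_i\big(\one_P(p_i)-\one_P(p_i')\big)\Big|\le CN^\alpha\quad\hbox{for all }P\in\PP_\kappa.$$
\end{lemma}
\begin{proof}
Start from $\sigma=0$. As long as $I=\{i:|\sigma_i|<1\}$ is nonempty, take the two lists of Lemma \ref{lm-list} for $(p_i)_{i\in I}$ and $(p_i')_{i\in I}$, and update $\sigma|_I$ by applying Lemma \ref{lm-LM} to their union.
A round changes each sum in the statement by at most $C|I|^\alpha$ and at least halves $|I|$.
Since $\alpha>0$, the total change is at most $CN^\alpha$.
\end{proof}

\begin{prop}
\label{pr-round}
For any mixed attack $\mu$, there is a pure attack $(\overline{x}_i)$ such that
$$\Big|\sum_{i=1}^N\big(\one_P(\overline{x}_i)-\mu_i(P)\big)\Big|\le CN^\alpha\quad\hbox{for all }P\in\PP_\kappa.$$
\end{prop}
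\begin{proof}
By Lemma \ref{lm-vc}, for large $l_0$ we can replace each $\mu_i$ by the uniform distribution on a list of $2^{l_0}$ points of $\B(x_i,\varepsilon)$, changing every $\mu_i(P)$ by at most $1/N$.
When the lists have length $2^l$ with $l\ge1$, pair the points within each list, and apply Lemma \ref{lm-pair} to all $2^{l-1}N$ pairs together.
Keep the first point of a pair if its sign is $+1$, and the second point otherwise.
This halves every list and changes $\sum_i\mu_i(P)$ by at most $C2^{-l}(2^lN)^\alpha$.
These errors sum to at most $CN^\alpha$, and at the end every list has one point.
\end{proof}

\begin{theorem}
\label{th-upper}
(1) $\Gap(N)\le CN^{-1/2-1/(2n)}$, where $C$ depends only on $n,m,W,D$.

(2) If $n,D\le W$, then $\Gap(N)\le CWD\sqrt{(\log W)/N}$, where $C$ depends only on $m$.
\end{theorem}
\begin{proof}
Given $\mu$, apply Proposition \ref{pr-round} to the samples of each label separately.
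By Lemma \ref{lm-region}(1), the resulting pure attack satisfies
$\acc(\Theta,A)\le\frac1N\sum_i\mu_i(P_{\Theta,y_i})+CmN^{\alpha-1}$ for all $\Theta$.
Taking the supremum over $\Theta$ and the infimum over $\mu$ gives (1).
For (2), draw $\overline{x}_i\sim\mu_i$ independently and use Lemmas \ref{lm-vc} and \ref{lm-region}(2) instead.
\end{proof}

\section{A data set to achieve the maximal gap}
\label{sec-low}

In this section, we show that Theorem \ref{th-upper}(1) is sharp for every structure and every radius.

\subsection{The data set and a mixed attack}
\label{sec-data}

Fix integers $k\ge2$ and $q\ge1$, a set $Z\subset\{0,\ldots,q-1\}^n$ with $M$ elements, and an even number $N\ge(4k-2)M$.
We use coordinates $u$ defined by
$$x=\tfrac12\one+\eta u,\qquad \eta=\min\{\varepsilon,\tfrac12-\varepsilon\}/q.$$
This change of coordinates preserves $\PP_\kappa$ and the family of decision regions.
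Inequalities between vectors are coordinatewise.

For $p\in[0,q]^n$, the {\em rising sample with anchor $p$} has label $1$ and input $\frac12\one+\eta p+\varepsilon\one$.
The {\em falling sample with anchor $p$} has label $2$ and input $\frac12\one+\eta p-\varepsilon\one$.
Both inputs lie in $[0,1]^n$. In the coordinates $u$, their attack balls are $p+[0,R]^n$ and $p-[0,R]^n$ respectively, where $R=2\varepsilon/\eta\ge2q$. The ratio $R/q$ depends only on $\varepsilon$.

For $g\in Z$, the {\em cell} $g+[0,1)^n$ contains the $2k$ {\em sites}
$$p_{g,t}=g+\tfrac12\one+\tfrac{t}{8k}(1,-1,0,\ldots,0),\qquad t=1,\ldots,2k.$$
A {\em coloring} declares one site of each pair $\{p_{g,2t-1},p_{g,2t}\}$ to be positive and the other negative.
Given a coloring, the data set $T$ has the following $4k-2$ samples for each $g\in Z$:
\begin{itemize}
\item one rising sample anchored at each of the $k$ positive sites, and $k-1$ rising samples anchored at $g+\frac18\one$;
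\item one falling sample anchored at each of the $k$ negative sites, and $k-1$ falling samples anchored at $g+\frac78\one$.
\end{itemize}
We complete $T$ to size $N$ by {\em padding pairs}, each consisting of a rising and a falling sample anchored at $0$.

Let $\chi$ be the signed measure with mass $1$ at each positive site and $-1$ at each negative site.
To a mixed attack we associate the signed measure $\nu=\sum_{y_i=1}\mu_i-\sum_{y_i=2}\mu_i$, which has total mass $0$.
For a pure attack $A$ we denote it by $\nu_A$. Note that $\nu_A$ takes integer values.
Since $P_{\Theta,1}$ and $P_{\Theta,2}$ are disjoint,
\begin{equation}
\label{eq-nu}
\sum_i\mu_i(P_{\Theta,y_i})\le \frac N2+\nu(P_{\Theta,1}),
\end{equation}
with equality if all attacked points lie in $P_{\Theta,1}\cup P_{\Theta,2}$.

\begin{lemma}
\label{lm-mixed}
For this data set, $Na_3\le\frac N2+\frac1k\sup_\Theta\chi(P_{\Theta,1})$.
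\end{lemma}
\begin{proof}
Move each falling sample anchored at $g+\frac78\one$ to a uniformly random positive site of its cell.
Move each rising sample anchored at $g+\frac18\one$ to a uniformly random negative site of its cell.
Put all other samples at their anchors.
These moves are allowed, because the sites lie in $g+[\frac14,\frac34]^n$ and $R\ge2$.
Then $\nu=(1-\frac{k-1}k)\chi=\chi/k$, and \eqref{eq-nu} applies.
\end{proof}

\subsection{A linear defence against every pure attack}

Let $O(z,\rho)$ be the Euclidean ball with center $z$ and radius $\rho$.
For a signed measure $\nu$, put $\Delta(\nu)=\sup_H|\nu(H)|$, where $H$ ranges over halfspaces.
The next lemma is a standard estimate of the Fourier method~\cite{BC}.

\begin{lemma}
\label{lm-fourier}
Let $\nu$ be a signed measure of total mass $0$, supported on finitely many points of $O(0,R')$. For all $\rho>0$,
$$\int_{\R^n}\nu(O(z,\rho))^2\,dz\le C\rho^{n-1}R'\,\Delta(\nu)^2,$$
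where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
The Fourier transform of the unit ball is at most $C|\xi|^{-(n+1)/2}$ in absolute value.
By scaling and Plancherel's theorem, the left side is at most
$$C\rho^{n-1}\int_{\R^n}\frac{|\widehat\nu(\xi)|^2}{|\xi|^{n+1}}\,d\xi
=C\rho^{n-1}\int_{|\omega|=1}\int_0^\infty\frac{|\widehat\nu(s\omega)|^2}{s^2}\,ds\,d\omega .$$
The function $F_\omega(t)=\nu(\{u:\langle u,\omega\rangle\le t\})$ vanishes outside $[-R',R']$, is bounded by $\Delta(\nu)$, and has Fourier transform $\widehat\nu(s\omega)/(2\pi is)$.
By Plancherel's theorem on the line, the inner integral is at most $8\pi^2R'\Delta(\nu)^2$.
\end{proof}

\begin{lemma}
\label{lm-pure}
Let $Z=\{0,\ldots,q-1\}^n$. For every coloring and every pure attack $A$,
$$\Delta(\nu_A)\ge c\,k^{-1/2}M^\alpha,$$
where $c$ depends only on $n$ and $\varepsilon$.
\end{lemma}
\begin{proof}
Write $\nu=\nu_A$, $\Delta=\Delta(\nu)$, $\rho=1/(32k)$, and $S(u)=u_1+\cdots+u_n$.
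For $u\in\R^n$ with coordinatewise integer part $g$, define
$$
\Phi(u)=\begin{cases}
S(g)+1&\hbox{if $g\in Z$ and $u\ge p-\rho\one$ for some positive site $p$ of the cell $g$},\\
S(g)&\hbox{otherwise}.
\end{cases}
$$
If $u\le u'$, then $\Phi(u)\le\Phi(u')$. This is clear when the integer parts $g,g'$ agree, and otherwise $S(g')\ge S(g)+1$.
Let $\Phi_\rho(u)$ be the average of $\Phi$ over $O(u,\rho)$. It is also nondecreasing.

We first bound $\int\Phi_\rho\,d\nu$ from below.
The balls of radius $\rho$ around the sites of a cell $g$, and around $g+\frac18\one$ and $g+\frac78\one$, stay in that cell.
We have $\Phi=S(g)+1$ on the balls around the positive sites and around $g+\frac78\one$, and $\Phi=S(g)$ on the ball around $g+\frac18\one$.
For a negative site $p'$ and a positive site $p$ of the cell, one of the first two coordinates of $p'-p$ is at most $-4\rho$. Hence $\Phi=S(g)$ on the ball around $p'$.
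Rising samples end above their anchors and falling samples end below them. So the samples anchored in the cell $g$ contribute at least
$$k(S(g)+1)+(k-1)S(g)-kS(g)-(k-1)(S(g)+1)=1$$
to the integral, not counting padding pairs, wherever they are moved. A padding pair contributes at least $0$. Thus
\begin{equation}
\label{eq-pot}
\int\Phi_\rho\,d\nu\ge M.
\end{equation}

We next bound the same integral from above. Put $\Psi=\Phi-S$, so that $|\Psi|\le n$. Averaging over balls does not change $S$, so
$$\int\Phi_\rho\,d\nu=\int S\,d\nu+\frac1{{\rm vol}\,O(0,\rho)}\int\Psi(z)\,\nu(O(z,\rho))\,dz .$$
The support of $\nu$ lies in $[-R,q+R]^n\subset O(0,Cq)$. Since $\nu$ has total mass $0$, the first term equals $\int_\R\nu(\{S>t\})\,dt$, which is at most $Cq\Delta$.
Since the attack is pure, $\nu(O(z,\rho))$ is an integer, and its absolute value is at most its square.
By Lemma \ref{lm-fourier}, the second term is at most $C\rho^{-n}\rho^{n-1}q\Delta^2\le Ckq\Delta^2$.
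The number $\Delta$ is also an integer, so $\Delta\le\Delta^2$. Now \eqref{eq-pot} gives $M\le Ckq\Delta^2$.
The lemma follows, because $M/q=M^{2\alpha}$.
\end{proof}

\begin{theorem}
\label{th-main1}
Let $n,m\ge2$, $W,D\ge1$, and $0<\varepsilon<1/2$. There are $c,C,N_0>0$, depending only on these parameters, such that
$$c\,N^{-\frac12-\frac1{2n}}\le\Gap(N)\le C\,N^{-\frac12-\frac1{2n}}\qquad\hbox{for all }N\ge N_0 .$$
The lower bound is attained by data sets with only two labels.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th-upper}(1). For the lower bound, take $Z=\{0,\ldots,q-1\}^n$.

Choose the coloring by applying Lemma \ref{lm-pair} to the $kM$ pairs of sites. By Lemmas \ref{lm-region}(1) and \ref{lm-mixed},
$$Na_3\le N/2+C'k^{-1}(kM)^\alpha=N/2+C'k^{-\frac12-\frac1{2n}}M^\alpha .$$

Given a pure attack $A$, there is an affine function $\ell$, nonzero at all attacked points, with $\nu_A(\{\ell>0\})=\Delta(\nu_A)$.
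Here we use that $\nu_A$ has total mass $0$, so a halfspace may be replaced by its complement.
Some DNN of the given structure has logits $(\ell,-\ell,0,\ldots,0)$ at the attacked points: pass $\ell$ plus a large constant through one neuron of each hidden layer.
By the equality case of \eqref{eq-nu} and Lemma \ref{lm-pure},
$$Na_2\ge N/2+c'k^{-\frac12}M^\alpha .$$

Neither $c'$ nor $C'$ depends on $k$. Fix $k$ with $C'k^{-1/(2n)}\le c'/2$.
For large even $N$, let $q$ be the largest integer with $(4k-2)q^n\le N$. Then $M\ge2^{-n}N/(4k-2)$, and hence $N(a_2-a_3)\ge cN^\alpha$.

For odd $N$, add one sample of label $1$ to the data set of size $N-1$. The unnormalized values $Na_2$ and $Na_3$ each increase by a number in $[0,1]$, so their difference decreases by at most $1$.
\end{proof}

\begin{remark}
The gap in these examples is caused by the fixed structure.
For a data set with two labels, join two samples of different labels if their balls meet, and let $t$ be the size of a maximum matching.
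Moving each matched pair to a common point gives $a_2\le1-t/N$.
By K\H{o}nig's theorem there are $N-t$ samples without conflicts, and a sufficiently large DNN classifies all of them robustly.
For such DNNs, $a_1=a_3=a_2$. This is the finite form of the duality in~\cite{bhagoji,pydi}.
\end{remark}

\section{Dependence of the gap on the width and the depth}
\label{sec-wd}

The threshold $N_0$ in Theorem \ref{th-main1} depends on the structure.
In this section, we determine the gap for smaller $N$, where a deep network can tell all the sites apart but cannot memorize their labels.
We write $\{x\}=x-\lfloor x\rfloor$.

\subsection{A defence that stores few bits}

For an integer $B\ge1$, numbers $\gamma_0,\ldots,\gamma_4\in[0,1)$, and bits $\beta_0,\ldots,\beta_{B-1}$, define on the nonnegative integers
\begin{equation}
\label{eq-hash}
h_1(j)=\lfloor B\{\gamma_4j\}\rfloor,\quad
h_2(j)=\lfloor2\{\gamma_0+\gamma_1j+\gamma_2j^2+\gamma_3j^3\}\rfloor,\quad
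s(j)=(-1)^{\beta_{h_1(j)}+h_2(j)} .
\end{equation}

\begin{lemma}
\label{lm-corr}
Let $b_0,\ldots,b_{J-1}$ and $M$ be integers with $\sum_j|b_j|\ge M\ge B$. For some choice of the $\gamma_t$ and $\beta_t$, we have $\sum_js(j)b_j\ge\sqrt{BM}/3$.
\end{lemma}
\begin{proof}
Choose the $\gamma_t$ independently and uniformly.
For four distinct integers $j$, the Vandermonde matrix is a nonsingular integer matrix, so it preserves the uniform measure on $(\R/\mathbb{Z})^4$.
Hence the bits $h_2(j)$ are uniform and $4$-wise independent. They are also independent of $h_1$.

Fix $h_1$, and put $X_t=\sum_{h_1(j)=t}(-1)^{h_2(j)}b_j$ and $v_t=(\sum_{h_1(j)=t}b_j^2)^{1/2}$.
Then $\EP X_t^2=v_t^2$ and $\EP X_t^4\le3v_t^4$. H\"older's inequality gives $\EP|X_t|\ge v_t/\sqrt3$.

Since the $b_j$ are integers, there is a set $I$ of at most $M$ indices with $\sum_{j\in I}|b_j|\ge M$.
For $j\in I$, let $d_j$ be the number of $j'\in I$ with $h_1(j')=h_1(j)$.
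If $j'\ne j$, this equality forces $\gamma_4(j-j')$ to be within $1/B$ of an integer, which has probability at most $2/B$.
So $\EP d_j\le1+2M/B\le3M/B$. By the Cauchy--Schwarz and Jensen inequalities,
$$\EP\sum_tv_t\ge\sum_{j\in I}|b_j|\,\EP d_j^{-1/2}\ge\sqrt{BM/3}.$$
Thus $\sum_t|X_t|\ge\sqrt{BM}/3$ for some choice of the $\gamma_t$. Choose $\beta_t$ so that $(-1)^{\beta_t}X_t=|X_t|$.
\end{proof}

The Classifier in $\G_2$ knows the attacked points, so its DNN needs to be exact only on a given finite set.

\begin{lemma}
\label{lm-net}
Let $w\ge2$ and $L\ge1$ be integers. On any given finite set of inputs, each of the following is computed exactly by a Relu network of width $Cw$ and depth $CL$, where $C$ is absolute.

(1) The map $(u,x)\mapsto(\lfloor u\rfloor,x\lfloor u\rfloor)$, for $0\le u<w^L$ and $0\le x\le1$.

(2) The function $s$ in \eqref{eq-hash}, for integers $0\le j<w^L$, provided that $B\le w^L$ and $B\le w^2L^2\log_3(w+2)/400$.
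\end{lemma}
\begin{proof}
A nonnegative number can be carried through a layer by one neuron.
On a finite set, $\one_{\{r\ge\tau\}}=(\Relu(r-\tau+\delta)-\Relu(r-\tau))/\delta$ for small $\delta>0$.

For (1), start with $r=u$ and do the following for $t=L-1,\ldots,0$.
Given $0\le r<w^{t+1}$, compute $e_i=\one_{\{r\ge iw^t\}}$ for $1\le i<w$.
The next digit of $u$ in base $w$ is $d=\sum_ie_i$, and $xd=\sum_i\Relu(x+e_i-1)$.
Subtract $dw^t$ from $r$, and add $dw^t$ and $xdw^t$ to two running sums. Each step has width $O(w)$ and constant depth.

For (2), part (1) computes $(j,x)\mapsto\{xj+\gamma\}$ for $x,\gamma\in[0,1)$, with one multiplication and one integer part.
By Horner's rule modulo $1$, a bounded number of uses of (1) computes $h_1(j)$ and $h_2(j)$.
Take a $B$-Lipschitz function $f$ on $[0,1]$ with $f(t/B)=\beta_t$ for $0\le t<B$.
Lemma \ref{lm-SYZ} gives a network $\phi$ with $|\phi-f|\le1/3$.
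Then $\Relu(3\phi-1)-\Relu(3\phi-2)$ equals $\beta_t$ at $t/B$.
Finally, $s(j)=1-2|\beta_{h_1(j)}-h_2(j)|$, and the absolute value needs two neurons.
\end{proof}

\subsection{The sharp rate for moderate sample sizes}

\begin{theorem}
\label{th-main2}
For each $m\ge2$ there are $c,C>0$ with the following property. Let $0<\varepsilon<1/2$, $2\le n\le W$, $C\le D\le W$, and $V=W^2D^2\log W$. Then
$$c\sqrt{V/N}\le\Gap(N)\le C\sqrt{V/N}\qquad\hbox{whenever }\ CV\le N\le W^{cD}.$$
The lower bound is attained by data sets with only two labels.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th-upper}(2). As in Theorem \ref{th-main1}, it suffices to prove the lower bound for even $N$.
We use the data set of section \ref{sec-data}, with $k$ to be chosen in terms of $m$ only, and with
$$q=M=\lfloor N/(4k-2)\rfloor,\qquad Z=\{(i,M-1-i,0,\ldots,0):0\le i<M\}.$$

We first bound $a_3$. Color the $kM$ pairs of sites independently at random.
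By Lemmas \ref{lm-vc} and \ref{lm-region}(2), some coloring has $\sup_\Theta\chi(P_{\Theta,1})\le C'\sqrt{VkM}$, where $C'$ depends only on $m$.
By Lemma \ref{lm-mixed},
\begin{equation}
\label{eq-a3}
Na_3\le N/2+C'\sqrt{VM/k}.
\end{equation}

We next bound $a_2$. Fix a pure attack $A$, and let
$$Y=\{u\in\R^n: u_1\ge p_1\hbox{ and }u_2\ge p_2\hbox{ for some positive site }p\}.$$
The set $Y$ contains the positive sites and the points $g+\frac78\one$, $g\in Z$.
All sites satisfy $p_1+p_2=M$ and have distinct first coordinates. So $Y$ contains no negative site and none of the points $g+\frac18\one$.
Since $\one_Y$ is nondecreasing, the count that gave \eqref{eq-pot} now gives $\nu_A(Y)\ge M(k-(k-1))=M$.

Put $\tilde u_i=\Relu(u_i)-\Relu(u_i-M)\in[0,M]$ for $i=1,2$, and define the {\em address}
$$\ad(u)=\lfloor8k\tilde u_1\rfloor+(8kM+1)\lfloor8k\tilde u_2\rfloor .$$
It is an integer in $[0,J)$, where $J=(8kM+1)^2\le25N^2$.
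The first two coordinates of a site are multiples of $1/(8k)$ in $(0,M)$, so the address of $u$ determines whether $u\in Y$.
Hence the integers $b_j=\nu_A(\ad^{-1}(j))$ satisfy $\sum_j|b_j|\ge M$.

For a large absolute constant $C_*$, put
$$w=\lfloor W/C_*\rfloor,\qquad L=\lfloor D/C_*\rfloor,\qquad B=\lfloor w^2L^2\log_3(w+2)/400\rfloor .$$
If the constant $C$ in the statement is large enough, then $c_*V\le B\le V\le M$ for an absolute $c_*>0$, and also $w\ge\sqrt W$, $L\ge D/(2C_*)$, and $N\ge25$.
With $c\le1/(12C_*)$, we obtain $w^L\ge W^{D/(4C_*)}\ge N^3\ge J\ge B$.

Take $s$ from Lemma \ref{lm-corr}.
By the two parts of Lemma \ref{lm-net}, a network of width $O(w)$ and depth $O(L)$ computes $F=s\circ\ad$ at the attacked points.
For $C_*$ large, it fits in width $W$ and depth $D$; any unused layers carry the nonnegative number $F+1$.
With the logits $(F,-F,0,\ldots,0)$, the number of correctly classified samples is $\frac N2+\frac12\sum_js(j)b_j$. Therefore
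\begin{equation}
\label{eq-a2}
Na_2\ge N/2+\sqrt{c_*VM}/6 .
\end{equation}
Choose $k$ with $C'/\sqrt k\le\sqrt{c_*}/12$, and then choose $C$. Since $M\ge N/(8k)$, subtracting \eqref{eq-a3} from \eqref{eq-a2} completes the proof.
\end{proof}

\section{Comparing the games for continuous loss functions}
\label{sec-cont}

Section 6 of~\cite{GLY} works with continuous losses. In this section, we transfer our bounds to that setting.
Let $\Loss_\CW(z,y)=\max_{l\ne y}z_l-z_y$ be the Carlini-Wagner loss.
For a continuous nondecreasing $\psi:\R\to\R$, consider the payoff
$$\varphi(\Theta,A)=\frac1N\sum_{i=1}^N\psi\big(\Loss_\CW(\C_\Theta(\overline{x}_i),y_i)\big),\qquad\Theta\in\St_c.$$
Let $\varphi_2\le\varphi_3$ be its equilibrium values in $\G_2$ and $\G_3$.

\begin{prop}
\label{pr-cont}
(1) For every such $\psi$, including $\psi(t)=t$, we have $\varphi_3-\varphi_2\le CN^{-1/2-1/(2n)}$, where $C$ does not depend on $N$ or $T$.

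(2) For the ramp functions $\psi_\tau(t)=\min\{0,\max\{-1,t/\tau\}\}$ and any data set $T$, we have $\liminf_{\tau\to0^+}(\varphi_3-\varphi_2)\ge a_2-a_3$.
\end{prop}
\begin{proof}
The loss is bounded on $\St_c\times[-\varepsilon,1+\varepsilon]^n$.
Each of its strict superlevel sets in $x$ is empty, the whole space, or of the form $\{x:\Loss_\CW(\C_\Theta(x),y)>t\}$. These sets are in $\PP_\kappa$ by the proof of Lemma \ref{lm-region}(1).
Applying Proposition \ref{pr-round} to each label and integrating over the levels gives (1).

For the ramp functions, $-\varphi(\Theta,A)$ increases to $\acc(\Theta,A)$ as $\tau$ decreases to $0$. In particular, $-\varphi_3\le a_3$.
For $\delta>0$, the open sets $\{A:\max_\Theta(-\varphi(\Theta,A))>a_2-\delta\}$ increase as $\tau$ decreases, and they cover the compact set $\St_a$.
So $-\varphi_2\ge a_2-\delta$ for all small $\tau$, which gives (2).
\end{proof}

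Thus the lower bounds of Theorems \ref{th-main1} and \ref{th-main2} also hold for a continuous loss with values in $[-1,0]$, whose slope depends on the data set.

\section{Conclusion}
\label{sec-conc}

We have measured how much the Adversary loses by committing to one attack on $N$ samples before a DNN of a given structure is chosen.
The worst-case loss has order $WD\sqrt{(\log W)/N}$ over a long initial range of $N$, and order $N^{-1/2-1/(2n)}$ in the limit.
So the comparison of $\G_2$ and $\G_3$ in~\cite{GLY} can be strengthened to an equality of accuracies up to these errors, and up to no smaller ones, even with two labels.

Several problems are not settled here.
Our lower bounds concern worst-case data sets, and the gap may be smaller for typical samples from one fixed smooth distribution.
We do not know the exact place or form of the transition between the two rates.
For a fixed Lipschitz loss such as $\Loss_\CW$, Proposition \ref{pr-cont} gives only an upper bound, and the sharp exponent remains open.

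\end{document}
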